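\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}

\title{The $\mu$P Learning Rate of a Deep ReLU MLP\\ Is an Inverse Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a ReLU network of width $n$ and depth $L$ at mean-field initialization, the maximal update ($\mu$P) learning rate is of order $L^{-3/2}$. We ask whether this rate can be read off from the curvature of the loss. For one training example with scalar label $y$, we prove that the top eigenvalue of the loss Hessian is $(c+o(1))|y|L^{3/2}$ whenever $1\ll L\ll n$, where $c\approx0.384$ is given by an elliptic integral. The product of the $\mu$P learning rate and the sharpness therefore tends to a constant, approximately $0.6656$. This curvature is invisible to the Gauss--Newton matrix and is shared by order $n/L$ eigenvalues of each sign. With $k\gg n/L$ outputs, we show that the top Gauss--Newton eigenvalue is asymptotic to an explicit multiple of $kL^2/n$.
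\end{abstract}

\section{Introduction}
There are two common ways to judge whether a learning rate is too large. Optimization theory compares it with the inverse of the \emph{sharpness}, the top eigenvalue of the loss Hessian \cite{cohen}. The maximal update approach \cite{yang} asks how far one step moves the hidden neurons. Jelassi et al.\ \cite{jelassi} showed that in a ReLU MLP the second criterion gives a rate of order $L^{-3/2}$. In this note we compute what the first criterion gives for the same network. For a scalar output, the two agree up to an explicit constant.

\subsection{Overview of the Two Criteria}
Fix an input $x\in\R^n$ with $\|x\|^2=n$, and let $\sigma(t)=\max\{0,t\}$. A network with $L$ hidden layers of width $n$ and with $k$ outputs computes
\[
z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)}),\quad \ell=1,\dots,L.
\]
We use the mean-field initialization of \cite{jelassi}, written as
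\begin{equation}\label{eq:init}
W^{(L+1)}=V/\sqrt{2n},\qquad W^{(1)}_{ij},\dots,W^{(L)}_{ij},V_{ij}\ \text{ i.i.d. }\mathcal N(0,2/n).
\end{equation}
Derivatives are taken in $\theta=(W^{(1)},\dots,W^{(L)},V)$. Gradient descent at rate $\eta$ thus trains $W^{(L+1)}$ at rate $\eta/(2n)$, which is the width scaling that $\mu$P prescribes. The loss is $\mathcal L=\frac12\|z^{(L+1)}-y\|^2$.

Let $\Delta z^{(L)}$ be the change in $z^{(L)}$ under one gradient step, computed to first order in $\eta$ as in the proof in \cite{jelassi}. Define
\[
\eta^*:=\text{the value of }\eta>0\text{ for which }\tfrac1n\|\Delta z^{(L)}\|^2=1.
\]
This is the $\mu$P learning rate of \cite{jelassi}, taken network by network rather than in the mean. The exponent $3/2$ has since been related to the angle between feature updates and the backward pass \cite{chizat}, and extended to other architectures \cite{wu}. For infinitely wide linear networks the size of the update is known exactly \cite{bhandarkar,bordelon}.

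For $k=1$, write $f=z^{(L+1)}$. The Hessian exists almost surely and equals
\begin{equation}\label{eq:GN}
H=\nabla f\,\nabla f^T+(f-y)\nabla^2f.
\end{equation}
The first term is the Gauss--Newton matrix. Its one non-zero eigenvalue is about $L/2$, which suggests a learning rate of order $1/L$, far above $\eta^*$. Under \eqref{eq:init}, however, the second term survives as $n\to\infty$.

Less is known about this second term. For smooth activations, Liu, Zhu and Belkin \cite{liu} bound its norm with constants exponential in $L$, and Jacot, Gabriel and Hongler \cite{jacot} study its spectral moments at fixed depth. Iyer, Hanin and Rolnick \cite{iyer} estimate the initial sharpness of deep ReLU networks through the Frobenius norm of the Hessian. Noci et al.\ \cite{noci} observe that under $\mu$P the sharpness is nearly independent of width, and propose this as an explanation of learning rate transfer. We know of no earlier determination of how the initial sharpness under $\mu$P depends on depth.

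\subsection{Main Result: Sharpness at Large Depth}
All limits are taken in the regime
\begin{equation}\label{eq:regime}
L\to\infty,\qquad L/n\to0,
\end{equation}
with no condition on the rates. For random quantities, limits and the symbols $o,O$ are meant in probability. Set
\[
t_A:=\max_{r>0}\,4r\left(\int_0^1\frac{ds}{\sqrt{(1+r(1-s^2))^2-s}}\right)^3\approx3.386,
\qquad t_B:=\max_{r>0}\frac{2r^2}{\cosh^2r}\approx0.878.
\]
These two decimal values are not used in the proofs.

\begin{theorem}\label{thm:main}
Let $k=1$, fix $y\neq0$, and put $\Lambda=|y|L^{3/2}/\sqrt{2t_A}$.
\begin{enumerate}
\item[(a)] We have $\lambda_{\max}(H)/\Lambda\to1$ and $\lambda_{\min}(H)/\Lambda\to-1$.
\item[(b)] For each $\beta\in(0,1)$ there are $c,C>0$ such that, with probability tending to one, the number of eigenvalues above $\beta\Lambda$ lies in $[cn/L,Cn/L]$. The same holds for the number below $-\beta\Lambda$.
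\item[(c)] We have $\eta^*\lambda_{\max}(H)\to\sqrt{3/(2t_A)}\approx0.6656$.
\end{enumerate}
\end{theorem}

So $\eta^*$ is about one third of the classical threshold $2/\lambda_{\max}(H)$, whatever the label. The Gauss--Newton matrix underestimates the sharpness by a factor of order $\sqrt L$. By (b), the Frobenius norm overestimates it by a factor of order at least $\sqrt{n/L}$. With many outputs, the Gauss--Newton matrix is much larger.

\begin{theorem}\label{thm:wide}
If $kL/n\to\infty$, then the largest eigenvalue of $\sum_{i=1}^k\nabla z_i^{(L+1)}(\nabla z_i^{(L+1)})^T$ is
\[
(1+o(1))\,\frac{kL^2}{t_B\,n}.
\]
\end{theorem}

This matrix is the loss Hessian when $y=z^{(L+1)}$. For that target, a rate of order $L^{-3/2}$ exceeds the classical threshold as soon as $k\gg n/\sqrt L$, and for $k=n$ the threshold is asymptotically $2t_B/L^2$. In contrast, Hayase and Karakida \cite{hayase} found growth linear in $L$ for orthogonal networks with dynamical isometry.

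Both theorems concern derivatives at initialization. We make no claim about finite steps, along which neurons may switch on or off. We also do not expect deterministic constants beyond \eqref{eq:regime}, since for $L$ proportional to $n$ the norms of the forward and backward passes have log-normal fluctuations \cite{haninnica}.

The proof has two parts. We first find the norm of a block matrix containing \emph{all} partial products of a sequence of Gaussian matrices. Single products of growing length are studied in \cite{haninpaouris,lww}, and sums like the one behind Theorem \ref{thm:wide} in \cite{gautie}. We then treat the $L+1$ directions spanned by the layerwise gradients. These enter the Hessian at leading order, and a quantitative estimate is needed to show that they create no outlying eigenvalue.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:wide}}
\subsection{Notation and Problem Setting}
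Write $d=n/2$ and $N=d/L$, so that $N\to\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. If $\omega_1,\dots,\omega_L$ are independent and non-negative, with mean $1$ and variance $O(1/d)$, then Doob's inequality gives
\begin{equation}\label{eq:doob}
\max_{j\le\ell}|\omega_j\cdots\omega_\ell-1|\to0.
\end{equation}

We remove the non-linearity by the sign symmetrization of \cite{haninnica}. Draw weights $\widetilde W^{(\ell)}$ as in \eqref{eq:init} and, independently, diagonal matrices $D^{(1)},\dots,D^{(L)}$ with i.i.d.\ Bernoulli$(1/2)$ entries. We ignore the event, of probability at most $L2^{-n}$, that some $D^{(\ell)}$ vanishes. Let $\widetilde z^{(\ell)}$ be the pre-activations obtained when $D^{(\ell)}$ replaces $\sigma$ in layer $\ell$. Let $O^{(\ell)}$ be the diagonal sign matrix for which $O^{(\ell)}\widetilde z^{(\ell)}$ is positive exactly on the support of $D^{(\ell)}$, and let $O^{(0)}$ and $O^{(L+1)}$ be identities.

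Given $\widetilde W^{(\ell)}$ and all earlier layers, $O^{(\ell)}$ is uniform. Hence the matrices $W^{(\ell)}=O^{(\ell)}\widetilde W^{(\ell)}O^{(\ell-1)}$ have the law \eqref{eq:init}, and by induction their ReLU network has $z^{(\ell)}=O^{(\ell)}\widetilde z^{(\ell)}$. After an orthogonal change of parameters, the output near initialization is therefore
\begin{equation}\label{eq:linear}
z^{(L+1)}=F/\sqrt2,\qquad F=A_{L+1}A_L\cdots A_1h_0,\qquad h_0=x/\sqrt n.
\end{equation}
Here $A_\ell$ is $n_\ell\times n_{\ell-1}$ with i.i.d.\ $\mathcal N(0,1/d)$ entries, where $n_0=n$, $n_{L+1}=k$, and $n_\ell=\Tr D^{(\ell)}$ otherwise. By \eqref{eq:doob} we may condition on widths satisfying
\begin{equation}\label{eq:balanced}
\max_{1\le j\le\ell\le L}\Big|\prod_{i=j}^\ell\frac{n_i}{d}-1\Big|\to0.
\end{equation}
This remains true for the widths $n_i-1$ and $n_i-2$. Put
\[
J_{\ell j}=A_\ell\cdots A_{j+1},\qquad J_{jj}=\Id,\qquad h_\ell=J_{\ell0}h_0,
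\]
and, when $k=1$, put $g_\ell=J_{L+1,\ell}^T$. The squared norms of $h_\ell$ and $g_\ell$ are products of independent scaled chi-squared variables. By \eqref{eq:doob} and \eqref{eq:balanced}, they tend to $1$ uniformly in $1\le\ell\le L$.

We will need a more general model, with variable widths and layer weights. Let $d_i/d\to1$ uniformly in $1\le i<L$, and let $d_L/N\to\infty$. Let $G_2,\dots,G_L$ be independent, where $G_i$ is $d_i\times d_{i-1}$ with i.i.d.\ $\mathcal N(0,1/d)$ entries. Given deterministic $\mu_j,\nu_\ell\ge0$, define a block lower triangular matrix $M$ by
\[
M_{\ell j}=\sqrt{\mu_j\nu_\ell}\;G_\ell\cdots G_{j+1}\quad(1\le j\le\ell\le L),\qquad\text{and set } Z=M^TM/L.
\]
Identify the closed subintervals of $[0,1]$ with their pairs of endpoints. We assume that on this compact space
\[
\pi_L:=\sum_{j\le\ell}\mu_j\nu_\ell\Big(\prod_{i=j}^\ell\frac{d_i}d\Big)\delta_{[j/L,\,\ell/L]}
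\]
converges weakly to a finite measure $\pi$. Define
\begin{equation}\label{eq:trees}
w_p(I_1)=\frac1{(p-1)!}\sum_{\mathcal T}\int\prod_{\{a,b\}\in\mathcal T}|I_a\cap I_b|\;\pi(dI_2)\cdots\pi(dI_p),\qquad m_p=\int w_p\,d\pi,
\end{equation}
where $\mathcal T$ runs over the trees on $\{1,\dots,p\}$. Let $t_c(\pi)$ be the radius of convergence of $\sum_{p\ge1}m_pt^p$. It is positive by Cayley's formula. Consider also the equation
\begin{equation}\label{eq:fixed}
w(I)=t\exp\int|I\cap I'|\,w(I')\,\pi(dI').
\end{equation}
Iterating its right side from $w=0$ generates the rooted trees in order of height. So for $t>0$ the \emph{tree series} $\sum_p w_pt^p$ lies below every positive supersolution. For $t<t_c(\pi)$ it is an integrable solution, and it is then continuous by \eqref{eq:fixed}. Thus $t_c(\pi)$ is the supremum of those $t$ for which \eqref{eq:fixed} has a positive continuous solution.

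We abbreviate $i/L\in I$ to $i\in I$, and put
\[
\kappa_L(I,I')=N\sum_{i\in I\cap I'}\frac1{d_i},\qquad \epsilon=\sum_{i=1}^L\frac1{d_i}=\frac{1+o(1)}N.
\]
Then $\kappa_L(I,I')\to|I\cap I'|$ uniformly. The \emph{discrete} versions of \eqref{eq:trees} and \eqref{eq:fixed} use $\kappa_L$ and $\pi_L$. Their coefficients satisfy $m_p^{(L)}\to m_p$ and $m_p^{(L)}\le C^p$.

\subsection{Proof Details}
Our first goal is the following result on the general model.

\begin{proposition}\label{prop:edge}
The measures $N^{-1}\sum_i\lambda_i(Z)\delta_{\lambda_i(Z)}$ converge weakly in probability to a deterministic measure whose support has maximum $1/t_c(\pi)$. Moreover, $\|Z\|\to1/t_c(\pi)$ and $N^{-1}\Tr Z^p\to m_p$ for each $p\ge1$.
\end{proposition}

The upper bound comes from a tree-graph inequality, in the spirit of Penrose's bound for cluster expansions \cite{penrose}.

\begin{lemma}\label{lem:upper}
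For every $p\ge1$ we have $\E\Tr Z^p\le Ne^{p^2\epsilon}m_p^{(L)}$. Consequently, $\|Z\|\le1/t_c(\pi)+o(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $\xi=(\xi_1,\dots,\xi_L)$ be an independent standard Gaussian vector and let $Q=\xi^TZ\xi$. Then $Q=L^{-1}\sum_\ell\nu_\ell\|\zeta_\ell\|^2$, where $\zeta_1=\sqrt{\mu_1}\,\xi_1$ and $\zeta_\ell=G_\ell\zeta_{\ell-1}+\sqrt{\mu_\ell}\,\xi_\ell$. Given the earlier layers, $\zeta_\ell$ is a centered isotropic Gaussian vector. So
\begin{equation}\label{eq:kesten}
\|\zeta_\ell\|^2=\big(\|\zeta_{\ell-1}\|^2+d\mu_\ell\big)\frac{d_\ell}{d}\,\omega_\ell,
\end{equation}
with $\zeta_0=0$ and independent $\omega_\ell\sim\chi^2_{d_\ell}/d_\ell$. Therefore
\begin{equation}\label{eq:Q}
Q=N\int\omega_I\,\pi_L(dI),\qquad \omega_I:=\prod_{i\in I}\omega_i.
\end{equation}

Integrating out $\xi$ gives, as formal power series in $s$,
\[
\log\E e^{sQ/2}=\log\E\exp\sum_{q\ge1}\frac{s^q}{2q}\Tr Z^q.
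\]
Each trace is a polynomial with non-negative coefficients in independent centered Gaussians. Joint cumulants of such polynomials are sums over connected Wick pairings, so they are non-negative. Comparing the coefficients of $s^p$ yields
\begin{equation}\label{eq:cum}
2^{p-1}(p-1)!\;\E\Tr Z^p\le\operatorname{cum}_p(Q)=N^p\int\operatorname{cum}(\omega_{I_1},\dots,\omega_{I_p})\,d\pi_L^{\otimes p}.
\end{equation}

Fix $I_1,\dots,I_p$. A \emph{diagram} on $S\subset\{1,\dots,p\}$ makes a choice for each $a\in S$ and each $i\in I_a$: either draw nothing, or draw one arrow, with label $i$ and weight $2/d_i$, from $a$ to some $b\in S$ with $b<a$ and $i\in I_b$. The weight of a diagram is the product of the weights of its arrows. Since $\E\omega_i^m=\prod_{r=0}^{m-1}(1+2r/d_i)$, the moment $\E\prod_{a\in S}\omega_{I_a}$ is the total weight of the diagrams on $S$, and it is at most $e^{p^2\epsilon}$.

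A diagram amounts to a partition of $S$ together with a connected diagram on each block. The cumulant on the right of \eqref{eq:cum} is therefore the total weight of the connected diagrams on $\{1,\dots,p\}$. Each of these consists of a spanning tree and a remainder, which is again a diagram. Summing over the two parts separately gives
\[
\operatorname{cum}(\omega_{I_1},\dots,\omega_{I_p})\le e^{p^2\epsilon}\sum_{\mathcal T}\prod_{\{a,b\}\in\mathcal T}\frac{2\kappa_L(I_a,I_b)}N.
\]
This proves the first claim.

Now let $0<t<t'<t_c(\pi)$, and let $w$ be the tree series at $t'$. The integrals $\int\kappa_L(I,I')w(I')\pi_L(dI')$ converge to $\log(w(I)/t')$ uniformly in $I$. For large $L$, then, $w$ is a supersolution of the discrete equation at $t$, and so $m_p^{(L)}t^p\le\int w\,d\pi_L\le C$ for all $p$. With $p=\lfloor\sqrt N\rfloor$ and any $\delta>0$, Markov's inequality gives
\[
\mathbb P\big(\|Z\|>(1+\delta)/t\big)\le C'N(1+\delta)^{-p}\to0.\qedhere
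\]
\end{proof}

For the lower bound, we estimate one positive and one negative moment of a determinant and find that the two estimates match.

\begin{lemma}\label{lem:det}
For all sufficiently small $t>0$,
\[
N^{-1}\log\det(\Id+tZ)\to\sum_{p\ge1}(-1)^{p-1}m_pt^p/p.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:det}]
For $\phi\in\R^L$ write $\phi(I)=\sum_{i\in I}\phi_i$, and let
\[
\Psi(t)=\min_\phi\Big\{\frac12\sum_id_i\phi_i^2+tN\int e^{-\phi(I)}d\pi_L\Big\}.
\]
From now on $\phi$ is the unique minimizer. It satisfies
\begin{equation}\label{eq:EL}
d_i\phi_i=tN\int_{I\ni i}e^{-\phi(I)}d\pi_L,
\end{equation}
so $0\le\phi_i\le CN/d_i$. In particular $\max_i\phi_i\to0$, $\sum\phi_i=O(1)$ and $\sum d_i\phi_i^2=O(N)$.

The coefficient of $t^p$ in $\det(\Id+tZ)$ is $L^{-p}$ times the sum of the squared $p\times p$ minors of $M$. The entries of $M$ are sums over paths in the layered graph of neurons. By the Lindstr\"om--Gessel--Viennot lemma \cite{gv}, each minor is a signed sum over families of $p$ vertex-disjoint paths joining its column set to its row set. Distinct families in a minor use distinct sets of edges, so their weights are orthogonal in $L^2$. We count families by the intervals $I_1,\dots,I_p$ that their paths occupy. With $k_i=\#\{a:i\in I_a\}$, this gives
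\[
\E\det(\Id+tZ)=\sum_{p\ge0}\frac{(tN)^p}{p!}\int\prod_i\prod_{r=0}^{k_i-1}\Big(1-\frac r{d_i}\Big)_+\,d\pi_L^{\otimes p}.
\]
The $i$th factor is at most
\[
\exp\Big(-\frac{k_i(k_i-1)}{2d_i}\Big)\le\exp\Big(\frac{k_i}{2d_i}-k_i\phi_i+\frac{d_i\phi_i^2}2\Big).
\]
The resulting bound factorizes over the intervals, and so
\begin{equation}\label{eq:plus}
\log\E\det(\Id+tZ)\le\frac12\sum_id_i\phi_i^2+tNe^{\epsilon/2}\int e^{-\phi(I)}d\pi_L=\Psi(t)+O(1).
\end{equation}

In the other direction, convexity gives $\omega_I\ge e^{-\phi(I)}\big(1+\sum_{i\in I}(\phi_i+\log\omega_i)\big)$. By \eqref{eq:Q} and \eqref{eq:EL},
\[
tQ\ge tN\int e^{-\phi(I)}d\pi_L+\sum_id_i\phi_i(\phi_i+\log\omega_i).
\]
With $a=d_i/2$, Taylor expansion of $\log\Gamma$ shows that
\[
\log\E\,\omega_i^{-a\phi_i}=\log\frac{a^{a\phi_i}\Gamma(a-a\phi_i)}{\Gamma(a)}=\Big(\frac14+o(1)\Big)d_i\phi_i^2+O(\phi_i).
\]
Hence
\begin{equation}\label{eq:minus}
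\log\E\det(\Id+tZ)^{-1/2}=\log\E e^{-tQ/2}\le-\tfrac12\Psi(t)+o(N).
\end{equation}
Markov's inequality, applied to \eqref{eq:plus} and \eqref{eq:minus}, gives $\log\det(\Id+tZ)=\Psi(t)+o(N)$.

It remains to identify $\Psi$. By \eqref{eq:EL}, the function $-te^{-\phi(I)}$ solves the discrete equation \eqref{eq:fixed} at $-t$. For $t$ below a constant independent of $L$, the right side of that equation is a contraction of the unit ball in the sup norm, so this solution is the discrete tree series. Thus
\[
t\Psi'(t)=N\int te^{-\phi(I)}d\pi_L=N\sum_{p\ge1}(-1)^{p-1}m_p^{(L)}t^p.
\]
Integrating from $\Psi(0)=0$ and passing to the limit proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:edge}]
Every subsequence has a further subsequence along which the conclusions of both lemmas hold almost surely, for all small rational $t$. Along it, the measures in the statement have uniformly bounded support. Their integrals against $\lambda^{-1}\log(1+t\lambda)$ converge, so their masses are also bounded. Expanding in $t$ shows that every limit point $\rho$ satisfies $\int\lambda^{p-1}d\rho=m_p$ for all $p$. This determines $\rho$, and the maximum of its support is $\lim m_p^{1/p}=1/t_c(\pi)$. Weak convergence then gives $\|Z\|\ge1/t_c(\pi)-o(1)$.
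\end{proof}

We use the proposition in two cases.
\begin{itemize}
\item[(A)] All widths satisfy \eqref{eq:balanced}, and $\mu_j=\nu_\ell=1/L$. The limit $\pi_A$ is the measure $ds\,ds'$ on the intervals $[s,s']$.
\item[(B)] All widths but the last satisfy \eqref{eq:balanced}, $\mu_j=1/L$, and $\nu_\ell=(d/d_L)\mathbf 1_{\ell=L}$. The limit $\pi_B$ is the measure $ds$ on the intervals $[s,1]$.
\end{itemize}
For $r>0$ and $s\in[0,1]$, put $q=1+r(1-s^2)$ and $P=q^2-s$, and define
\[
K_0(r)=\int_0^1\frac{ds}{\sqrt P},\qquad K_1(r)=\int_0^1\frac{s\,ds}{\sqrt P},\qquad K_2(r)=\int_0^1\frac{q\,ds}{\sqrt P}.
\]

\begin{lemma}\label{lem:solve}
We have $t_c(\pi_A)=t_A$ and $t_c(\pi_B)=t_B$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:solve}]
In case (B), regard $w([s,1])$ as a function of $s$. Equation \eqref{eq:fixed} is equivalent to the classical Bratu problem $(\log w)''=-w$, $w'(0)=0$, $w(1)=t$. Its solutions are $w(s)=2r^2/\cosh^2(rs)$ with $t=2r^2/\cosh^2r$. This gives $t_B$.

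In case (A), let $w$ be a positive continuous solution. Set
\begin{equation}\label{eq:uv}
u(\tau)=\int_0^\tau w([s,\tau])\,ds,\qquad v(\tau)=\int_\tau^1w([\tau,s])\,ds,\qquad \varphi(\tau)=\int_{I\ni\tau}w\,d\pi_A.
\end{equation}
Equation \eqref{eq:fixed} says that $w(I)=t\exp\int_I\varphi$. Splitting $I$ at $\tau$ shows that $\varphi=uv/t$, and differentiation gives
\begin{equation}\label{eq:ode}
u'=t+\varphi u,\qquad v'=-t-\varphi v,\qquad u(0)=v(1)=0.
\end{equation}
It follows that $\varphi'=v-u$, that $\varphi$ is strictly concave, and that $u+v+\varphi^2/2$ is constant. At the point where $\varphi$ takes its maximum $\varphi_*$, we have $u=v=\sqrt{t\varphi_*}$. By uniqueness for the differential equations, reflection about this point exchanges $u$ and $v$. Hence the point is $1/2$, and $u(\tau)=v(1-\tau)$.

Put $r=\varphi_*^{3/2}/(4\sqrt t)$ and $s=\varphi/\varphi_*$. The conservation law and the identity $(v-u)^2=(u+v)^2-4t\varphi$ become
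\begin{equation}\label{eq:first}
u+v=2\sqrt{t\varphi_*}\,q,\qquad|\varphi'|=2\sqrt{t\varphi_*}\sqrt P.
\end{equation}
The time that $\varphi$ takes to go from $0$ to $\varphi_*$ is thus $\frac12\sqrt{\varphi_*/t}\,K_0(r)$. Setting this equal to $1/2$ yields
\begin{equation}\label{eq:param}
t=4rK_0^3,\qquad\varphi_*=4rK_0,\qquad |d\tau|=\frac{|ds|}{2K_0\sqrt P}.
\end{equation}

Conversely, given $r>0$, define $t$ and $\varphi_*$ by \eqref{eq:param}. Solve the differential equations in \eqref{eq:ode}, with $\varphi=uv/t$, starting from $u(1/2)=v(1/2)=\sqrt{t\varphi_*}$. By \eqref{eq:first}, the solution stays bounded until $\varphi$ first vanishes, which happens at $0$ and at $1$. Since $u$ increases and $v$ decreases, $u(0)=v(1)=0$. The function $w(I)=t\exp\int_I\varphi$ then satisfies \eqref{eq:uv}, and hence \eqref{eq:fixed}. So \eqref{eq:fixed} is solvable exactly when $t=4rK_0(r)^3$ for some $r>0$. The next proof shows that the supremum over $r$ is attained.
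\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
By \eqref{eq:linear}, the matrix in the theorem has the same non-zero eigenvalues as
\[
\frac12\sum_{j=1}^{L+1}\|h_{j-1}\|^2J_{L+1,j}J_{L+1,j}^T.
\]
The summands are positive semidefinite, and $\|h_{j-1}\|\to1$ uniformly. Case (B), with $L+1$ layers and last width $k$, shows that the norm is $(1+o(1))kL^2/(2d\,t_B)$.
\end{proof}

From now on $k=1$. The following deterministic estimate is the one that will exclude outliers.

\begin{lemma}\label{lem:row}
In case (A), let $0<t<t_A$ and define $u,v$ from the tree series by \eqref{eq:uv}. Then for all $\tau\in[0,1]$,
\[
\mathcal R(\tau):=\int_0^\tau(1-s)u(s)\,ds+\int_\tau^1s\,v(s)\,ds\le0.991.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:row}]
Let $\vartheta=q(q-1)/P\in[0,1]$, so that $r\partial_rP^{-1/2}=-\vartheta P^{-1/2}$. The expressions
\[
(3\vartheta-1)P=2q^2-3q+s,\qquad(5\vartheta-2)P=3q^2-5q+2s
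\]
increase with $q\ge1$, and hence with $r$. At $r=1/2$ they equal, respectively,
\[
\tfrac12s(1-s)^2(2+s)\ge0,\qquad-\tfrac14(1-s)(3-5s+3s^2+3s^3)\le0.
\]
So $\vartheta\ge1/3$ for $r\ge1/2$, and $\vartheta\le2/5$ for $r\le1/2$. The first bound shows that $4rK_0^3$ is non-increasing on $[1/2,\infty)$. This function vanishes as $r\to0$, so \eqref{eq:fixed} has a solution at $t$ with $r\le1/2$. That solution dominates the tree series, and it is enough to bound its $\mathcal R$.

\emph{Maximizing over $\tau$.} The ratios $u(\tau)/\tau$ and $v(\tau)/(1-\tau)$ are the averages over $a\in[0,1]$ of
\[
t\exp\int_{\tau-a\tau}^\tau\varphi\qquad\text{and}\qquad t\exp\int_\tau^{\tau+a(1-\tau)}\varphi .
\]
For $0\le s\le\tau\le1/2$, symmetry and concavity give $\varphi(\tau-s)\le\varphi(\tau+s)$. So $\mathcal R'=(1-\tau)u-\tau v\le0$ on $[0,1/2]$. Since $\mathcal R$ is symmetric, its maximum is $\mathcal R(0)=\mathcal R(1)$. Using $\varphi'=v-u$ and $\int u=\int v$, followed by \eqref{eq:first} and \eqref{eq:param}, we find
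\[
\max\mathcal R=\frac12\int_0^1\big[(1-\tau)u+\tau v\big]d\tau=\frac14\int_0^1(u+v)-\frac12\int_0^1\varphi=2r(K_0K_2-K_1)=:\Phi(r).
\]

\emph{Maximizing over $r\le1/2$.} In this range,
\[
\frac{P}{1-s}=1+2r(1+s)+r^2(1-s)(1+s)^2
\]
is non-decreasing in $s$ and at most $3$. The density proportional to $(1-s)^{-1/2}$ has mean $2/3$, so $K_1\le\frac23K_0\le\frac23K_2$. Next,
\[
rK_2'=-\int_0^1\frac{s\vartheta}{q\sqrt P}\,ds\in\big[-\tfrac25K_1,\,0\big].
\]
In particular $K_2(r)\ge K_2(1/2)\ge\frac2{\sqrt3}\cdot\frac{37}{30}>\frac65$. Differentiating $\Phi=2\int_0^1(K_2-s)\,rP^{-1/2}ds$ now gives
\[
\tfrac12\Phi'\ge\tfrac35(K_0K_2-K_1)-\tfrac25K_0K_1\ge K_0\big(\tfrac13K_2-\tfrac25\big)>0.
\]

\emph{Evaluating at $r=1/2$.} Substitute $s=1-a^2$. Then $q=1+a^2-a^4/2$, and the measure $ds/\sqrt P$ becomes $\frac2{\sqrt3}(1-b)^{-1/2}da$, where $b=a^4(4-a^2)/12\in[0,1/4]$. On this range, $1+b/2\le(1-b)^{-1/2}\le1+5b/8$. Integrating polynomials in $a$ over $[0,1]$ gives
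\[
\textstyle\int b=\frac{23}{420},\qquad\int q=\frac{37}{30},\qquad\int qb<0.0784,\qquad\int s=\frac23,\qquad\int sb>0.0164.
\]
Hence $K_0<1.195$, $K_2<1.481$ and $K_1>0.779$. So $\Phi(1/2)=K_0K_2-K_1<0.991$.
\end{proof}

We turn to the Hessian. Let $\mathbf T=(J_{\ell j})_{1\le j\le\ell\le L}$, a block lower triangular matrix. By case (A), $\|\mathbf T\|=O(L^{3/2})$. For a direction $U=(U_1,\dots,U_{L+1})$ in parameter space, \eqref{eq:linear} gives
\begin{equation}\label{eq:hess}
\nabla^2F[U,U]=2\sum_{1\le j\le\ell\le L}\big\langle U_{\ell+1}^Tg_{\ell+1},\,J_{\ell j}U_jh_{j-1}\big\rangle,
\end{equation}
so $\|\nabla^2F\|=O(L^{3/2})$. Also, $F\to0$ and $\|\nabla F\|^2=\sum_\ell\|g_\ell\|^2\|h_{\ell-1}\|^2=(1+o(1))L$. Thus \eqref{eq:GN} implies
\begin{equation}\label{eq:HF}
\Big\|H+\frac y{\sqrt2}\nabla^2F\Big\|=o(L^{3/2}).
\end{equation}
The vectors $U_\ell h_{\ell-1}$ and $U_\ell^Tg_\ell$ in \eqref{eq:hess} cannot be chosen separately, because each determines the component of $U_\ell$ along the layerwise gradient $g_\ell h_{\ell-1}^T$. The next lemma isolates these components as a vector $\alpha\in\R^{L+1}$.

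\begin{lemma}\label{lem:model}
Up to an orthogonal change of coordinates, zero eigenvalues, and an error of norm $o(L^{3/2})$, the matrix $\nabla^2F$ is the symmetric matrix $\mathcal Q$ of the quadratic form
\[
(a,b,\alpha)\mapsto2\langle b,Ta\rangle+2\langle X\alpha,Ta\rangle+2\langle b,TY\alpha\rangle.
\]
Here $T=(G_\ell\cdots G_{j+1})_{1\le j\le\ell\le L}$ is built from the general model with widths $n_\ell-2$, and
\[
(X\alpha)_\ell=\langle c_\ell,\alpha\rangle\gamma_{\ell+1},\qquad(Y\alpha)_\ell=\langle c'_\ell,\alpha\rangle\gamma'_\ell.
\]
The vectors $\gamma_\ell,\gamma'_\ell$ have i.i.d.\ $\mathcal N(0,1/d)$ entries and are independent of each other and of $(T,c,c')$. The vectors $c_\ell,c'_\ell\in\R^{L+1}$ have entries in $[0,1+o(1)]$, uniformly. They are supported on $\{m\ge\ell+2\}$ and $\{m\le\ell-1\}$, respectively.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:model}]
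We apply one step of the usual triangular reduction of Gaussian products \cite{newman} in each direction. Going forward, choose in each layer an orthonormal basis, depending only on $h_\ell$, whose first vector is $h_\ell/\|h_\ell\|$. The first column of $A_\ell$ then has one non-zero entry, and the other columns remain independent Gaussians.

Let $\bar g_L$ be the projection of $g_L$ onto $h_L^\perp$, and let $\bar g_{\ell-1}=A_\ell^T\bar g_\ell$. These vectors have first coordinate zero and do not involve the first rows of the $A_\ell$. Going backward, rotate the remaining coordinates in the same way, so that $\bar g_\ell/\|\bar g_\ell\|$ is the last basis vector. For $2\le\ell\le L$ we obtain
\[
A_\ell=\begin{pmatrix}\chi_\ell&\gamma_\ell^T&\varepsilon_\ell\\0&G_\ell&\gamma'_\ell\\0&0&\chi'_\ell\end{pmatrix},
\]
with all entries independent. The variables $\sqrt d\,\chi_\ell$ and $\sqrt d\,\chi'_\ell$ are chi distributed with $n_\ell$ and $n_{\ell-1}-1$ degrees of freedom. The other non-zero entries are $\mathcal N(0,1/d)$. By \eqref{eq:doob} and \eqref{eq:balanced}, all products of consecutive $\chi_\ell$, or of consecutive $\chi'_\ell$, tend to $1$ uniformly. In particular $\|\bar g_\ell\|\to1$ uniformly.

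Reflecting $g_L$ in $h_L^\perp$ preserves the law of the network and sends $g_\ell$ to $2\bar g_\ell-g_\ell$. Therefore, uniformly in $\ell$,
\[
2\|g_\ell-\bar g_\ell\|^2=\|g_\ell\|^2+\|2\bar g_\ell-g_\ell\|^2-2\|\bar g_\ell\|^2\to0.
\]
So in \eqref{eq:hess} we may replace each $h_j$ by the first basis vector and each $g_\ell$ by the last, at a cost of $o(1)\|\mathbf T\|$ in norm. The form becomes $2\langle\mathbf b,\mathbf T\mathbf a\rangle$, where $\mathbf a_j=(*,a_j,\alpha_j)$ is the first column of $U_j$, and $\mathbf b_\ell=(\alpha_{\ell+1},b_\ell,*)$ is the last row of $U_{\ell+1}$. Only the corner entries $\alpha_\ell$ occur in both $\mathbf a$ and $\mathbf b$.

We have $\mathbf T=(\Id-\mathcal A)^{-1}$, where $\mathcal A$ has the block $A_\ell$ in position $(\ell,\ell-1)$. Let $\Gamma^T,\Gamma',\mathcal E$ have the blocks $\gamma_\ell^T,\gamma'_\ell,\varepsilon_\ell$ in that position. Grouping the first, middle and last coordinates of all layers gives
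\begin{equation}\label{eq:block}
\mathbf T=\begin{pmatrix}S&S\Gamma^TT&S(\Gamma^TT\Gamma'+\mathcal E)S'\\0&T&T\Gamma'S'\\0&0&S'\end{pmatrix}.
\end{equation}
Here $S$ and $S'$ are lower triangular, with entries $\chi_\ell\cdots\chi_{j+1}$ and $\chi'_\ell\cdots\chi'_{j+1}$, so their norms are $O(L)$. Case (A) gives $\|T\|_F^2=(\frac12+o(1))dL^2$. Conditionally on $T,S,S'$, each entry of the top right block is centered, with variance
\begin{equation}\label{eq:corner}
O\big(\|T\|_F^2/d^2+L/d\big)=O(L^2/d).
\end{equation}
That block therefore has squared Frobenius norm $O(L^4/d)=o(L^3)$. Discarding it, together with the diagonal blocks $S$ and $S'$, leaves the stated form.
\end{proof}

\begin{lemma}\label{lem:outlier}
We have $\lambda_{\max}(\mathcal Q)\le(1+o(1))\sqrt{L^3/t_A}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:outlier}]
Fix $0<t<t_A$ and let $\lambda=\sqrt{L^3/t}$. By case (A), $\|T\|^2/\lambda^2\to t/t_A<1$. So with probability tending to one we may define
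\[
R=\sum_{p\ge1}(TT^T/\lambda^2)^p,\qquad R'=\sum_{p\ge1}(T^TT/\lambda^2)^p,\qquad R''=RT/\lambda.
\]
Taking the Schur complement of the $(a,b)$ block shows that $\lambda\,\Id-\mathcal Q$ is positive definite if and only if all eigenvalues of
\[
\Sigma=X^TRX+Y^TR'Y+X^TR''Y+(X^TR''Y)^T
\]
are below $1$.

Each of $R,R',R''$ has squared Frobenius norm $O(\|T\|_F^2/\lambda^2)=O(N)$. Given $(T,c,c')$, each of the $(L+1)^2$ entries of $\Sigma$ is thus a Gaussian quadratic form with variance $O(N/d^2)$. Since $L^2N/d^2=1/N\to0$, the matrix $\Sigma$ is within $o(1)$, in Frobenius norm, of its conditional mean
\[
\bar\Sigma=\frac1d\sum_\ell\Big[(\Tr R_{\ell\ell})\,c_\ell c_\ell^T+(\Tr R'_{\ell\ell})\,c'_\ell (c'_\ell)^T\Big].
\]
This is a symmetric matrix with non-negative entries, so its norm is at most its largest row sum. The sum of row $m$ is at most
\begin{equation}\label{eq:rowsum}
\frac{1+o(1)}N\Big[\sum_{\ell<m}\Big(1-\frac\ell L\Big)\Tr R_{\ell\ell}+\sum_{\ell>m}\frac\ell L\Tr R'_{\ell\ell}\Big].
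\end{equation}

To evaluate this, let $\psi$ be continuous on $[0,1]$. Apply Proposition \ref{prop:edge} with $\mu_j=1/L$ and $\nu_\ell=(1+\delta\psi(\ell/L))/L$, for small $\delta$. Both $N^{-1}\Tr Z^p$ and $m_p$ are polynomials in $\delta$ of degree at most $p$, so their linear coefficients converge. This says that
\[
\frac1N\sum_\ell\psi(\ell/L)\Tr\big[(TT^T/L^3)^p\big]_{\ell\ell}\to\int\psi(\max I)\,w_p(I)\,\pi_A(dI).
\]
Multiply by $t^p$ and sum over $p$. The tails are geometric, because $\|T\|^2/\lambda^2\to t/t_A$. We conclude that $N^{-1}\sum_\ell(\Tr R_{\ell\ell})\delta_{\ell/L}$ converges weakly to $u(s)\,ds$. Perturbing $\mu_j$ instead gives the limit $v(s)\,ds$ for $R'$.

These limits have no atoms, so \eqref{eq:rowsum} is at most $\max\mathcal R+o(1)$, uniformly in $m$. Lemma \ref{lem:row} now gives $\|\Sigma\|\le0.991+o(1)$. Hence $\lambda_{\max}(\mathcal Q)<\lambda$ with probability tending to one. Let $t$ increase to $t_A$.
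\end{proof}

The same coordinates give the leading constant in the $\mu$P learning rate.

\begin{lemma}\label{lem:eta}
We have $\frac1n\|\Delta z^{(L)}\|^2=(1+o(1))\,\eta^2y^2L^3/3$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:eta}]
To first order, a gradient step changes $h_\ell$ by
\[
\Delta h_\ell=\frac{\eta(y-f)}{\sqrt2}\sum_{j=1}^\ell J_{\ell j}\,\|h_{j-1}\|^2g_j.
\]
Let $\ell\in\{L-1,L\}$. By case (B), the block row $(J_{\ell j})_j$ has norm $O(L)$. Replacing each $\|h_{j-1}\|^2g_j$ by the last basis vector therefore changes the sum by $O(L)\cdot o(\sqrt L)$.

The new sum is the layer $\ell$ part of \eqref{eq:block} applied to $(0,0,\mathbf 1)$. Its first coordinate has square $O(L^4/d)=o(L^3)$, by \eqref{eq:corner} and Cauchy--Schwarz. In each layer $i$, the last coordinate is $s_i=(1+o(1))i$, uniformly in $i$, and the middle part obeys $\zeta_i=G_i\zeta_{i-1}+s_{i-1}\gamma'_i$. Conditioning on the $s_i$ and using \eqref{eq:kesten} and \eqref{eq:doob} gives $\|\zeta_\ell\|^2=(1+o(1))\sum_{i<\ell}i^2$. Thus $\|\Delta h_\ell\|^2=(1+o(1))\eta^2y^2L^3/6$.

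The active neurons of layer $L$ contribute $\|\Delta h_L\|^2$ to $\frac1n\|\Delta z^{(L)}\|^2$. There are $(1+o(1))d$ inactive neurons. Their incoming weights have zero gradient and are independent of the $A_\ell$, so these neurons contribute $(1+o(1))\|\Delta h_{L-1}\|^2$. Adding the two contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Restricting to $\alpha=0$ and interlacing shows that the $i$th largest eigenvalue of $\mathcal Q$ is at least the $i$th largest singular value of $T$. Fix $\beta\in(0,1)$. By Proposition \ref{prop:edge} and Lemma \ref{lem:solve}, with probability tending to one at least $cN$ of these singular values exceed $\beta\sqrt{L^3/t_A}$. Together with Lemma \ref{lem:outlier}, this gives
\[
\lambda_{\max}(\mathcal Q)=(1+o(1))\sqrt{L^3/t_A}.
\]
The conditional means of $\|T^TX\|_F^2$ and $\|TY\|_F^2$ are $O(L\|T\|_F^2/d)$. Hence $\|\mathcal Q\|_F^2=(1+o(1))dL^2$, and at most $CN$ eigenvalues of $\mathcal Q$ exceed $\beta\sqrt{L^3/t_A}$.

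Since $\beta$ is arbitrary, Lemma \ref{lem:model} transfers these statements to $\nabla^2F$. The symmetry $A_{L+1}\mapsto-A_{L+1}$ shows that the spectra of $\nabla^2F$ and $-\nabla^2F$ have the same law. Parts (a) and (b) now follow from \eqref{eq:HF}. Finally, Lemma \ref{lem:eta} gives $\eta^*=(1+o(1))\sqrt3/(|y|L^{3/2})$, and (c) follows.
\end{proof}

\section{Conclusion}
For a scalar output and any depth $1\ll L\ll n$, the maximal update criterion and the sharpness criterion select the same initial learning rate up to an explicit constant. The curvature responsible lies in the term that the Gauss--Newton approximation discards. With many more than $n/\sqrt L$ outputs, the Gauss--Newton term alone outgrows $L^{3/2}$. We have not determined the constant for batches of several examples, the random limit when $L$ is proportional to $n$, or how long this curvature persists during training.

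\begin{thebibliography}{99}
\bibitem{bhandarkar} S.~Bhandarkar and B.~Hanin. Investigating the early signatures of feature learning in deep linear networks. arXiv:2610.37834, 2026.
\bibitem{bordelon} B.~Bordelon, H.~T.~Chaudhry and C.~Pehlevan. Infinite limits of multi-head transformer dynamics. arXiv:2405.15712, 2024.
\bibitem{chizat} L.~Chizat and P.~Netrapalli. The feature speed formula: a flexible approach to scale hyper-parameters of deep neural networks. NeurIPS, 2024.
\bibitem{cohen} J.~Cohen, S.~Kaur, Y.~Li, J.~Z.~Kolter and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
\bibitem{gautie} T.~Gauti\'e, J.-P.~Bouchaud and P.~Le~Doussal. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. \emph{J.~Phys.~A} 54, 2021.
\bibitem{gv} I.~Gessel and G.~Viennot. Binomial determinants, paths, and hook length formulae. \emph{Adv.\ Math.} 58, 1985.
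\bibitem{haninnica} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm.\ Math.\ Phys.} 376, 2020.
\bibitem{haninpaouris} B.~Hanin and G.~Paouris. Non-asymptotic results for singular values of Gaussian matrix products. arXiv:2005.08899, 2020.
\bibitem{hayase} T.~Hayase and R.~Karakida. The spectrum of Fisher information of deep networks achieving dynamical isometry. AISTATS, 2021.
\bibitem{iyer} G.~Iyer, B.~Hanin and D.~Rolnick. Maximal initial learning rates in deep ReLU networks. arXiv:2212.07295, 2022.
\bibitem{jacot} A.~Jacot, F.~Gabriel and C.~Hongler. The asymptotic spectrum of the Hessian of DNN throughout training. ICLR, 2020.
\bibitem{jelassi} S.~Jelassi, B.~Hanin, Z.~Ji, S.~J.~Reddi, S.~Bhojanapalli and S.~Kumar. Depth dependence of $\mu$P learning rates in ReLU MLPs. arXiv:2305.07810, 2023.
\bibitem{liu} C.~Liu, L.~Zhu and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
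\bibitem{lww} D.-Z.~Liu, D.~Wang and Y.~Wang. Lyapunov exponent, universality and phase transition for products of random matrices. \emph{Comm.\ Math.\ Phys.} 399, 2023.
\bibitem{newman} C.~M.~Newman. The distribution of Lyapunov exponents: exact results for random matrices. \emph{Comm.\ Math.\ Phys.} 103, 1986.
\bibitem{noci} L.~Noci, A.~Meterez, T.~Hofmann and A.~Orvieto. Super consistency of neural network landscapes and learning rate transfer. arXiv:2402.17457, 2024.
\bibitem{penrose} O.~Penrose. Convergence of fugacity expansions for classical systems. In \emph{Statistical Mechanics: Foundations and Applications}, Benjamin, 1967.
\bibitem{wu} S.~Wu, H.~Zhang, X.~Ma, S.~Bian, Y.~Zhang, X.~Chen and W.~Lin. Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494, 2026.
\bibitem{yang} G.~Yang et al. Tensor Programs V: tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466, 2022.
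\end{thebibliography}
\end{document}
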